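\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RR}{RR}

\title[Long memory under local differential privacy]{Estimation of long memory under local differential privacy: minimax rates and the efficiency bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Differential privacy, long memory, Hurst index, Whittle information, minimax estimation.}

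\begin{document}

\begin{abstract}
For Gaussian time series with summable autocovariances, local $\alpha$-differential privacy reduces the sample size from $n$ to $n\alpha^4$. We show that this law fails under long memory, and we determine the minimax rate for the memory parameter at every $d\in(0,1/2)$. Privacy does not affect the rate until $\alpha$ falls below a negative power of $n$. Below that level there is a phase transition at $d=1/4$. For $d>1/4$ the effective sample size is $n\alpha^{1/d}$, and we find the exact asymptotic constant. The lower bounds hold for fully interactive mechanisms and are attained without interaction. They follow from a private version of Whittle's information formula.
\end{abstract}
\maketitle

\section{Introduction}

A stationary Gaussian time series $(X_t)_{t\in\mathbb Z}$ with mean $\mu$ and autocovariances $\gamma_k$ has \emph{long memory} if
\[
\gamma_k\sim c\,k^{2d-1}\quad(k\to\infty),\qquad c>0,\quad 0<d<1/2 .
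\]
The memory parameter $d$ describes the pole $|\omega|^{-2d}$ of the spectral density, and $d+1/2$ is the Hurst index. We ask how well $d$ can be estimated when $X_1,\dots,X_n$ are held by $n$ parties, each of whom insists on local $\alpha$-differential privacy. Without privacy, the optimal mean squared error in semiparametric classes with second-order exponent $\beta$ is $n^{-2\beta/(2\beta+1)}$ \cite{GRS}. See also \cite{HKT} for classes defined through autocovariances.

\subsection*{The short-memory theory in a nutshell}
Kroll \cite{Kroll} began the study of locally private time series. Assuming $\sum_k|\gamma_k|<\infty$, he estimated the spectral density from truncated and Laplace-perturbed data. His upper bound involves $n\alpha^4$ and his lower bound $n\alpha^2$. He observed that the contraction inequalities of \cite{DJW} do not cover dependent data, and asked for tools that give the true dependence on $\alpha$.

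Issartel and Roueff \cite{IR} proved that $n\alpha^4$ is the effective sample size over Sobolev classes for non-interactive mechanisms. Issartel, Ly and Roueff \cite{ILR} extended this to sequential interaction, refuting faster interactive rates stated in \cite{BKK}. These minimax results concern summable autocovariances and hold up to constants. Their lower bounds control the effect of changing one autocovariance at a time.

Under long memory, the information is spread over a growing number of lags. At high frequencies it is limited by the privacy noise, and at low frequencies by the fluctuations of the series itself. A sharp bound has to account for both at once.

\subsection*{Contributions of the paper}
Put
\begin{equation}\label{eq:rate}
\Psi_n(d)=n^{-\frac{2\beta}{2\beta+1}}\ \vee\
\begin{cases}
(n\alpha^4)^{-\frac{2\beta}{2\beta+1-4d}},& d\le 1/4,\\[2pt]
(n\alpha^{1/d})^{-1},& d\ge 1/4 .
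\end{cases}
\end{equation}
Theorem~\ref{thm:rate} shows that $\Psi_n(d)$ is the local minimax rate for $d\neq1/4$, with no logarithmic gap. It also gives the exact logarithmic correction at $d=1/4$. Two consequences have no analogue under short memory.
\begin{itemize}
\item The non-private rate is retained as long as $\alpha\ge n^{-d/(2\beta+1)}$.
\item If $\alpha=n^{-a}$ with $1/4<a<d$, then $d$ can be estimated at a polynomial rate. Yet $n\alpha^4\to0$, so no single $\gamma_k$ with $k\ge1$ can be estimated consistently.
\end{itemize}

When $d>1/4$ and privacy determines the rate, Theorem~\ref{thm:const} gives the exact constant. The optimal risk is that predicted by Whittle's formula for the series observed in white noise of variance $2\pi\gamma_0/\alpha^2$. Interaction does not improve this constant, however many rounds are used.

The lower bounds come from Theorem~\ref{thm:info}, an information inequality for arbitrary Gaussian vectors and fully interactive mechanisms. It allows unbounded eigenvalues. It is tight up to a factor $\log^2n$ for every covariance matrix with bounded diagonal and eigenvalues bounded from below (Corollary~\ref{cor:univ}).

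Several ideas come from earlier work. Splitting off a Gaussian component for lower bounds, and inverting a bounded transformation exactly for upper bounds, both appear in \cite{IR}. The product form of the likelihood of a transcript is standard in communication complexity; see \cite{DR,JMNR} for fully interactive privacy. Randomized response on a sign is efficient for a Gaussian mean \cite{KS}. The threshold $d=1/4$, that is, Hurst index $3/4$, is familiar from fractional Brownian motion mixed with Brownian motion \cite{Cheridito}, for which efficiency bounds are derived in \cite{CK}. There the noise is given, whereas here we optimize over all private mechanisms.

\subsection*{Notation}
For functions on $[-\pi,\pi]$, the symbols $\int$, $*$ and $\|\cdot\|_p$ refer to the measure $\dd\omega/2\pi$. Spectral densities are normalized by $\gamma_k=\int f(\omega)e^{\ii k\omega}$. We write $D_n(\omega)=\sum_{r=1}^ne^{\ii r\omega}$, and $\Phi_n=|D_n|^2/n$ is the Fej\'er kernel. Matrices carry the Frobenius norm. Throughout, $0<\alpha\le1$, and constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or $\alpha$.

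\subsection*{Organization of the paper}
Section~\ref{s:priv} describes the privacy model, and Section~\ref{s:info} states the information bounds. Rates are treated in Section~\ref{s:rates} and the exact constant in Section~\ref{s:const}. Section~\ref{s:out} lists open questions. The proofs are in the appendices.

\section{Privacy}\label{s:priv}

\subsection*{Fully interactive mechanisms}
A mechanism $Q$ starts from a public random seed $Z_0$ and runs for finitely many rounds. In round $r$, the past $Z_{0:r-1}$ determines a holder $i$, who publishes $Z_r\sim Q_r(\cdot\mid x_i,Z_{0:r-1})$ in a standard Borel space. A holder may speak many times. Let $\Pb_x$ be the law of the transcript for data $x\in\R^n$. The mechanism is \emph{$\alpha$-private} if $\Pb_x\le e^\alpha\Pb_{x'}$ whenever $x$ and $x'$ differ in one coordinate. This includes the non-interactive and sequential models.

Fix $x$. Let $\ell_i^r(u)$ be the product, over the rounds up to $r$ in which $i$ speaks, of the likelihood ratio of the message under input $u$ against input $x_i$. We take jointly measurable versions. On the $\sigma$-field of the first $r$ rounds, almost surely,
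\begin{equation}\label{eq:product}
\frac{\dd\Pb_{x'}}{\dd\Pb_x}=\prod_{i=1}^n\ell^r_i(x_i'),\qquad \ell_i^r(x_i)=1,\qquad \ell_i^r(u)\le e^\alpha\ell_i^r(u').
\end{equation}

\subsection*{Anonymization procedure}
Put $\tau_\alpha=\tanh(\alpha/2)$. For $y\in[-1,1]$, the randomized response $\RR_\alpha(y)$ equals $\pm1/\tau_\alpha$ with probabilities $(1\pm\tau_\alpha y)/2$. Given $a\in\R$, holder $t$ tosses a fair coin and publishes either
\[
Z_t^a=2\RR_\alpha(\cos aX_t)\qquad\text{or}\qquad Z_t^a=2\ii\RR_\alpha(\sin aX_t).
\]

\begin{lemma}
This release is $\alpha$-private, $\E[Z_t^a\mid X]=e^{\ii aX_t}$, and $|Z_t^a|\lesssim1/\alpha$.
\end{lemma}
\begin{proof}
We have $(1+\tau_\alpha)/(1-\tau_\alpha)=e^\alpha$, $\E\RR_\alpha(y)=y$ and $\tau_\alpha\asymp\alpha$.
\end{proof}

In Section~\ref{s:rates} only $Z_t^1$ is published, and $Z_t^{-1}$ denotes its complex conjugate. This mechanism has no tuning parameter.

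\section{Information bounds for Gaussian data}\label{s:info}

Let $X\sim\mathcal N(\mu,\Sigma)$ in $\R^n$ with $\Sigma$ positive definite. For a real square-integrable statistic $T$ of the transcript, let $H=H_T$ be the gradient of $\Sigma\mapsto\E T$, a symmetric matrix. The Fisher information of the transcript along $\Sigma+\theta A$ at $\theta=0$ is
\[
I_Q(\Sigma;A)=\sup_T\frac{\tr(H_TA)^2}{\Var T}.
\]
In particular, $\sqrt{I_Q}$ is a seminorm in $A$. Consider a moving average
\begin{equation}\label{eq:R}
R_t=\sigma\varepsilon_t'+\sum_{j=0}^qp_j\varepsilon_{t-j},\qquad v=\Var R_t,\qquad \nu=\frac{2\pi v}{\alpha^2},
\end{equation}
where $\sigma>0$ and $\varepsilon,\varepsilon'$ are independent standard Gaussian white noises. Denote its covariance matrix by $\Sigma_R$ and its spectral density by $f_R$.

\begin{theorem}[Information inequality]\label{thm:info}
Suppose that $\Sigma_Y=\Sigma-\Sigma_R$ is positive semidefinite. For every $\alpha$-private mechanism and every $T$,
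\begin{gather}
\alpha^{-2}\sum_tH_{tt}^2+\alpha^{-4}\sum_{s\ne t}H_{st}^2\le C(\sigma)\Var T,\label{eq:infoA}\\
\tr(H\Sigma_YH\Sigma_Y)+2\nu\tr(H\Sigma_YH)+\nu^2\sum_{|s-t|>4q}H_{st}^2\le\frac{1+C\alpha}2\Var T,\label{eq:infoB}
\end{gather}
where $C=C(\sigma,q,v)$.
\end{theorem}

For stationary series, write $I_Q(f;h)$ for the information at the spectral density $f$ in a real, even, integrable direction $h$ with Fourier coefficients $h_k$.

\begin{corollary}[Private Whittle bound]\label{cor:whittle}
Let $f_Y=f-f_R\ge0$ and $F=f_Y+\nu$. Then
\begin{equation}\label{eq:whittle}
\sqrt{\frac{I_Q(f;h)}n}\le\Big[\frac{1+C\alpha}2\int\frac{h^2}F\Big(\Phi_n*\frac1F\Big)\Big]^{1/2}
+C\Big(\alpha|h_0|+\alpha^2\max_{1\le k\le4q}|h_k|+\alpha\Delta\Big),
\end{equation}
where $\Delta=\|hf_Y/F\|_1+\nu\|h/F\|_2\|f_Y/F\|_2$. The non-private bound
\begin{equation}\label{eq:whittle0}
I_Q(f;h)\le\frac n2\int\frac{h^2}f\Big(\Phi_n*\frac1f\Big)
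\end{equation}
also holds.
\end{corollary}

Kroll \cite{Kroll} suggested publishing a private version of $X_t^2$ together with one of $X_t$. This turns out to be nearly optimal in all Gaussian covariance models at once. Let $\widetilde X_t$ be $X_t$ clipped to $[-\tau,\tau]$, where $\tau^2=18\bar v\log n$. Let $Q^*$ publish $\widetilde X_t$ and $\widetilde X_t^2$ with independent Laplace noises of scales $4\tau/\alpha$ and $2\tau^2/\alpha$.

\begin{corollary}\label{cor:univ}
Let $\mu=0$, $\Sigma\ge\sigma^2I$, $\max_t\Sigma_{tt}\le\bar v$, $\alpha\ge1/n$ and $n\ge n_0(\sigma,\bar v)$. For every $\alpha$-private $Q$ and every symmetric $A$,
\[
I_Q(\Sigma;A)\le C(\sigma,\bar v)\,(\log n)^2\,I_{Q^*}(\Sigma;A).
\]
\end{corollary}

\section{Risk bounds for the memory parameter}\label{s:rates}

Fix $\beta>0$, $L\ge1$ and $0<d_-<d_+<1/2$. Let $\mathcal P$ be the class of stationary Gaussian laws that satisfy the following condition.

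\begin{assumption}\label{ass:class}
The mean is arbitrary and $\gamma_0\le L$. For some $d\in[d_-,d_+]$ and $c\in[1/L,L]$,
\[
|\gamma_k-ck^{2d-1}|\le Lk^{2d-1-\beta},\qquad|\gamma_{k+1}-\gamma_k|\le Lk^{2d-2}\qquad(k\ge1).
\]
\end{assumption}

For $\beta\ge1$ the second inequality follows from the first, with a larger constant. Fractional Gaussian noise and fractionally integrated white noise satisfy the assumption with $\beta=2$.

Our estimator uses lags of order $K$. A \emph{window} is a smooth even real function $b$ with compact support in $\R\setminus\{0\}$. Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $\chi_s=\chi(s/K)\chi((n-s)/K)$ and
\[
B_{s,t}=K^2\,b\Big(\frac{t-s}K\Big)\chi_s\chi_t,\qquad W_{st}=B_{s,t}-B_{s-1,t}-B_{s,t-1}+B_{s-1,t-1}.
\]
For $\xi'=(x',d')$ in $\Theta_K=[0,LK^{2d_+-1}]\times[d_-,d_+]$, define
\begin{equation}\label{eq:M}
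M^{a,a'}(\xi')=\frac1{nK}\sum_{s\ne t}W_{st}\exp\Big(aa'x'\Big|\frac{s-t}K\Big|^{2d'-1}\Big)Z_s^aZ_t^{a'} .
\end{equation}
The true parameter is $\xi=(x,d)$ with $x=cK^{2d-1}$. With $\varphi_a=\E e^{\ii aX_1}$, we have $\E Z_s^aZ_t^{a'}=\varphi_a\varphi_{a'}e^{-aa'\gamma_{s-t}}$. At $\xi'=\xi$ the two exponentials nearly cancel. Since the entries of $W$ sum to zero, $M^{a,a'}(\xi)$ is nearly centred, whatever $\mu$ and $\gamma_0$ are.

Fix a nonzero window $b_1\ge0$ and put $b_2(u)=2b_1(u/2)$. Let $M_1,M_2$ be the statistic $M^{1,-1}$ for these two windows. We define $(\widehat x_K,\widehat d_K)$ as a measurable minimizer of $|M_1|+|M_2|$ over $\Theta_K$.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a constant $K_0$ such that, uniformly over $\mathcal P$ and $K_0\le K\le n/K_0$,
\[
\E(\widehat d_K-d)^2\lesssim K^{-2\beta}+\frac Kn+\frac{K^{1-4d}}{n\alpha^4}.
\]
\end{theorem}

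The last term increases with $K$ if $d<1/4$ and decreases if $d>1/4$. The bound is of order $\Psi_n(d)$ for
\begin{equation}\label{eq:K}
K(d)=\begin{cases}n^{1/(2\beta+1)}\wedge(n\alpha^4)^{1/(2\beta+1-4d)},&d\le1/4,\\ n^{1/(2\beta+1)}\vee\alpha^{-1/d},&d>1/4.\end{cases}
\end{equation}
This choice can be learnt from the data. Fix $\epsilon\in(0,1)$ and put $\kappa(d)=\min(4,1/d)$.

\begin{corollary}\label{cor:adapt}
There is an estimator $\widehat d$, computed from $Z^1_{1:n}$ without knowledge of $d$, such that $(\widehat d-d)^2/\Psi_n(d)$ is bounded in probability, uniformly over the laws in $\mathcal P$ with $n\alpha^{\kappa(d)}\ge n^\epsilon$.
\end{corollary}

\subsection*{Lower bounds}
Since the rate depends on $d$, optimality is stated locally. Fix $d_0\in(d_-,d_+)$ and $c_0,v_0>0$. Let $\mathcal P_n$ consist of the laws in $\mathcal P$ with
\[
|d-d_0|\le(\log n)^{-2},\qquad|c-c_0|+|\gamma_0-v_0|+|\mu|\le(\log n)^{-1}.
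\]
Define
\[
\mathcal R_n=\inf_Q\ \inf_{\widetilde d}\ \sup_{\mathcal P_n}\E(\widetilde d-d)^2,
\]
where $Q$ ranges over all fully interactive $\alpha$-private mechanisms.

\begin{assumption}\label{ass:alpha}
The level $\alpha=\alpha_n$ satisfies $n\alpha^{\kappa(d_0)}\ge n^\epsilon$, and $L$ exceeds a constant depending on $(d_0,c_0,v_0,\beta)$.
\end{assumption}

\begin{theorem}[Minimax rate]\label{thm:rate}
Under Assumption~\ref{ass:alpha}, as $n\to\infty$,
\[
\mathcal R_n\asymp\begin{cases}\Psi_n(d_0),&d_0\ne1/4,\\ \Psi_n(d_0)/\Lambda^3,&d_0=1/4,\end{cases}
\qquad\text{where }\Lambda=1+\log_+\big(\alpha^{-4}n^{-1/(2\beta+1)}\big).
\]
The non-interactive release $Z^1_{1:n}$ attains these rates.
\end{theorem}

\begin{remark}
The risk can only increase when $\alpha$ decreases, and $\epsilon$ is arbitrary. Hence no polynomial rate is possible if $n\alpha^{\kappa(d_0)}\le n^{o(1)}$. As $d_0$ goes from $1/4$ to $1/2$, the exponent $\kappa(d_0)$ takes every value between the exponents $4$ and $2$ in the two bounds of \cite{Kroll}.
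\end{remark}

\section{The exact constant}\label{s:const}

Put $A_d=2\Gamma(2d)\cos(\pi d)$, so that $|u|^{2d-1}$ has Fourier transform $A_d|y|^{-2d}$. For $1/4<d<1/2$ and $p=1/(2d)$, let
\begin{align*}
J(d)&=\frac1{4\pi}\min_{\lambda\in\R}\int_\R\frac{(\lambda-2\log|y|)^2}{(1+|y|^{2d})^2}\,\dd y\\
&=\frac{2p^3}\pi\,\Gamma(p)\Gamma(2-p)\big[(\log\Gamma)''(p)+(\log\Gamma)''(2-p)\big].
\end{align*}
The second expression follows by substituting $z=|y|^{2d}$ and differentiating the beta integral.

\begin{theorem}[Efficiency bound]\label{thm:const}
Let Assumption~\ref{ass:alpha} hold with $d_0>1/4$, and let $\alpha n^{d_0/(2\beta+1)}\to0$. Then
\[
\lim_{n\to\infty}n\alpha^{1/d_0}\,\mathcal R_n=\frac1{J(d_0)}\Big(\frac{2\pi v_0}{c_0A_{d_0}}\Big)^{1/(2d_0)} .
\]
The limit is the same if only non-interactive mechanisms are allowed.
\end{theorem}

\begin{remark}
The limit depends on neither $\beta$ nor $L$. Strong privacy moves the informative lags so far out that the semiparametric bias is negligible. The mechanisms that approach the bound spend almost all of the budget on a smoothed sign of $X_t$. The rest is used to undo the nonlinear distortion caused by the sign.
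\end{remark}

\section{Summary and outlook}\label{s:out}

The price of local privacy for a time series depends on the strength of its memory. We have determined this price for the memory parameter throughout the stationary long-memory range, with the exact constant in the private regime for $d>1/4$.

Several questions remain. The estimators behind Theorem~\ref{thm:const} and the logarithmic gain at $d_0=1/4$ are tuned to the centre of $\mathcal P_n$, and we have not treated adaptation to $\beta$. Our upper bounds use the time-domain Assumption~\ref{ass:class}, and we have not proved them for the frequency-domain classes of \cite{GRS}. The cases $d<0$ and $d\ge1/2$ are also not covered.

\appendix

\section{Proofs of Section~\ref{s:info}}

\subsection{Proof of Theorem~\ref{thm:info}}
Write $X=Y+R$ with $Y\sim\mathcal N(\mu,\Sigma_Y)$ independent of $(\varepsilon,\varepsilon')$. By privacy, $x\mapsto\E[T\mid X=x]$ is bounded. Its convolution $G$ with the law of $R$ is smooth with bounded derivatives, and $G(Y)=\E[T\mid Y]$. The heat equation gives $H=\frac12\E\nabla^2G(Y)$.

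\smallskip
\emph{Step 1: representing derivatives.} Condition on $(Y,\varepsilon,\varepsilon')$ and use \eqref{eq:product} with $x=X$. Let $X^{(i)}$ be obtained from $X$ by replacing $\varepsilon_i',\varepsilon_{i-q},\dots,\varepsilon_i$ with fresh copies. We mark the copies with a tilde and integrate them by $\widetilde\E$. The vectors $X^{(i)}$ and $X$ differ only on $N_i=\{t:|t-i|\le q\}$. Put
\[
S_i^r=\widetilde\E\Big[\frac{\widetilde\varepsilon_i'}\sigma\prod_{t\in N_i}\ell_t^r(X_t^{(i)})\Big],\qquad
m_i^r=\widetilde\E\Big[\frac{\widetilde\varepsilon_i'}\sigma\,\ell_i^r(X_i^{(i)})\Big].
\]
These are mixtures of likelihood ratios, hence martingales in $r$, and they start at zero. The first moves only when a holder in $N_i$ speaks, and the second only when $i$ speaks. We omit $r$ for terminal values.

If $|i-j|>2q$, the two replacements involve different innovations and act on disjoint sets of coordinates. A change of measure by \eqref{eq:product}, followed by Gaussian integration by parts, therefore gives
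\begin{equation}\label{eq:rep}
\E[TS_i\mid Y]=\partial_iG(Y),\qquad\E[TS_iS_j\mid Y]=\partial_i\partial_jG(Y).
\end{equation}
Taking $T=1$ shows that $S_i$ and $S_iS_j$ are conditionally centred.

\smallskip
\emph{Step 2: uniform bounds.} By \eqref{eq:product}, the essential oscillation of $\ell_i^r$ is at most $e^\alpha-1$. Write $X_i^{(i)}=Y_i+\widetilde R_i$. Then $\widetilde R_i\sim\mathcal N(0,v)$ and $\widetilde\E[\widetilde\varepsilon_i'/\sigma\mid\widetilde R_i]=\widetilde R_i/v$. Hence
\[
|m_i^r|\le\frac{e^\alpha-1}2\cdot\frac{\widetilde\E|\widetilde R_i|}v=\frac{e^\alpha-1}{\sqrt{2\pi v}}\le(1+\alpha)\nu^{-1/2}.
\]
Next, $\prod_{t\in N_i}\ell_t^r=1+\sum_{t\in N_i}(\ell_t^r-1)+O(\alpha^2)$. The summands with $t\ne i$ do not depend on $\widetilde\varepsilon_i'$, so they contribute nothing to $S_i^r$. Thus $e_i^r=S_i^r-m_i^r$ satisfies $|e_i^r|\le C\alpha^2$.

\smallskip
\emph{Step 3: a second-moment bound.} Let $\sum'$ run over the pairs with $j>i+4q$, and let $U=\sum u_iS_i+\sum'u_{ij}S_iS_j$ with coefficients depending on $Y$ only. We claim that
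\begin{equation}\label{eq:U}
\E[U^2\mid Y]\le(1+C\alpha)\Big(\nu^{-1}\sum u_i^2+\nu^{-2}\sum\nolimits'u_{ij}^2\Big).
\end{equation}
With $m_i$ in place of $S_i$, this follows from Lemma~\ref{l:mart}. The difference consists of the sums $\sum u_ie_i$, $\sum'u_{ij}e_iS_j$ and $\sum'u_{ij}m_ie_j$.

Give the integers independent uniform labels in $\{0,1,2\}$. For $k=1,2$, let $\mathcal I_k$ contain those $i$ with label $k$ for which all other labels within distance $2q$ are zero. The sets $N_i$, $i\in\mathcal I_1\cup\mathcal I_2$, are disjoint. So Lemma~\ref{l:mart} bounds the conditional $L^2$-norm of
\[
\sum\nolimits'\mathbf 1\{i\in\mathcal I_1,\ j\in\mathcal I_2\}\,u_{ij}e_iS_j
\]
by $C\alpha^3(\sum'u_{ij}^2)^{1/2}$. Each indicator has expectation $3^{-8q-2}$. Averaging over the labels gives the same bound, with a larger $C$, for $\sum'u_{ij}e_iS_j$. The third sum is treated identically, and the same argument bounds the norm of $\sum u_ie_i$ by $C\alpha^2(\sum u_i^2)^{1/2}$. This proves \eqref{eq:U}.

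\smallskip
\emph{Step 4: conclusion.} Choose $u_i=\nu\partial_iG(Y)$ and $u_{ij}=\nu^2\partial_i\partial_jG(Y)$. By \eqref{eq:rep}, \eqref{eq:U} and the Cauchy--Schwarz inequality,
\[
\nu|\nabla G(Y)|^2+\nu^2\sum\nolimits'(\partial_i\partial_jG(Y))^2\le(1+C\alpha)\Var(T\mid Y).
\]
By \eqref{eq:bessel} and Jensen's inequality,
\begin{gather*}
\Var G(Y)\ge2\tr(H\Sigma_YH\Sigma_Y),\qquad\E|\nabla G(Y)|^2\ge4\tr(H\Sigma_YH),\\
\E(\partial_i\partial_jG(Y))^2\ge4H_{ij}^2 .
\end{gather*}
Since $\Var T=\Var G(Y)+\E\Var(T\mid Y)$, we obtain \eqref{eq:infoB}.

Now take $R=\sigma\varepsilon'$ and $q=0$. Then \eqref{eq:infoB} gives the off-diagonal part of \eqref{eq:infoA}. For the diagonal, use the martingales $\sigma^{-2}\widetilde\E[((\widetilde\varepsilon_i')^2-1)\ell_i^r(X_i^{(i)})]$. They are bounded by $C\alpha$ and represent $\partial_i^2G$ as in \eqref{eq:rep}. Lemma~\ref{l:mart} gives $\sum_i(\partial_i^2G(Y))^2\le C\alpha^2\Var(T\mid Y)$, and we take expectations.\qed

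\subsection{Proof of Corollary~\ref{cor:whittle}}
Put $\widehat H(\omega,\omega')=\sum H_{st}e^{\ii(s\omega-t\omega')}$. A prime on a function means evaluation at $\omega'$. Let $V=D_n(\omega'-\omega)h'/(FF')$. Since $H$ is supported on $\{1,\dots,n\}^2$,
\[
\sum H_{st}h_{s-t}=\iint\widehat H\,V\,FF' .
\]
Split $H=H^{\rm far}+H^{\rm near}$ according to whether $|s-t|>4q$. The right-hand side equals
\[
\iint\widehat HV\,(f_Yf_Y'+\nu f_Y+\nu f_Y')+\nu^2\iint\widehat H^{\rm far}V+\nu^2\iint\widehat H^{\rm near}V .
\]
By Cauchy--Schwarz, the square of the sum of the first two terms is at most the left-hand side of \eqref{eq:infoB} times
\[
\iint|V|^2FF'=n\int\frac{h^2}F\Big(\Phi_n*\frac1F\Big).
\]

The third term is $\sum H^{\rm near}_{st}V_{st}$, where $V_{st}=\sum_{r=1}^n(\nu/F)_{s-r}(\nu h/F)_{r-t}$ in terms of Fourier coefficients. Use $\nu/F=1-f_Y/F$ and $\nu h/F=h-hf_Y/F$. Cauchy--Schwarz and Parseval's identity then give $|V_{st}|\le|h_{s-t}|+\Delta$. Now \eqref{eq:infoA} yields \eqref{eq:whittle}. For \eqref{eq:whittle0}, repeat the first step with $F=f$ and use \eqref{eq:CR}.\qed

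\subsection{Proof of Corollary~\ref{cor:univ}}
Let $Z_t,Z_t'$ be the two releases of $Q^*$. For symmetric $B$, put $T_B=\sum_{s\ne t}B_{st}Z_sZ_t+\sum_tB_{tt}Z_t'$. Then $\E[T_B\mid X]=\widetilde X^\top B\widetilde X$.

Clipping occurs with probability at most $2n^{-8}$. Hence $\widetilde X^\top B\widetilde X-X^\top BX$ has $L^2$-norm $O(\|B\|/n)$, and \eqref{eq:CR} gives $\|H_{T_B}-B\|\lesssim\|B\|/n$. For large $n$, the linear map $B\mapsto H_{T_B}$ is therefore invertible.

Given a statistic $T$ of $Q$, choose $B$ with $H_{T_B}=H=H_T$. Then $\|B-H\|\lesssim\|H\|/n$. Separating the terms of degree $0$, $1$ and $2$ in the Laplace noise,
\[
\Var T_B\lesssim\tr(B\Sigma B\Sigma)+\frac{\tau^4}{\alpha^2}\big(\tr(B\Sigma B)+\|B\|^2\big)+\frac{\tau^4}{\alpha^4}\sum_{s\ne t}B_{st}^2 .
\]
Since $\Sigma\le n\bar vI$ and $\alpha\ge1/n$, we may replace $B$ by $H$ on the right. Theorem~\ref{thm:info} with $R=\sigma\varepsilon'$ then gives $\Var T_B\lesssim\tau^4\Var T$.\qed

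\section{Proofs of Section~\ref{s:rates}}

\subsection{Moment bounds}
In this subsection the window and the frequencies $a,a',a_j$ are fixed, and all bounds are uniform over $\mathcal P$. Put
\[
w=-b'',\qquad m(d)=\int_\R w(u)|u|^{2d-1}\dd u,\qquad\delta_K^2=\frac Kn\big(1+\alpha^{-2}K^{-2d}\big)^2 .
\]
The matrix $W$ is symmetric, with bounded entries and \emph{zero row sums}. For large $K$ it vanishes unless $c_1K\le|s-t|\le c_2K$, with constants $c_1,c_2>0$. Outside $O(K)$ boundary rows, $W_{st}=w((t-s)/K)+O(1/K)$.

Say that an even sequence $E$ has \emph{order} $d$ if $|E_k|\lesssim(1+|k|)^{2d-1}$ and $|E_{k+1}-E_k|\lesssim(1+|k|)^{2d-2}$. We identify $E$ with its Toeplitz matrix. Then
\begin{equation}\label{eq:filter}
|(WE)_{st}|\lesssim K^{2d}(1+|s-t|/K)^{2d-2}.
\end{equation}
For $|s-t|\le2c_2K$ this follows by summing $|E_k|$ over $|k|\le3c_2K$. Otherwise, subtract $E_{s-t}$ using the zero row sums and apply the increment bound. If $E'$ has order $d'$, it follows that
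\begin{equation}\label{eq:traces}
|\tr(WEWE')|\lesssim nK^{1+2d+2d'},\qquad|(WEW)_{ss}|\lesssim K^{1+2d}.
\end{equation}
For fixed real $a$, the sequence $e^{a\gamma_k}-1$ has order $d$. It differs from $a\gamma_k$ by a sequence of the smaller order $\max(2d-\frac12,\frac d2)$.

\begin{lemma}\label{l:wick}
Let $U^{a,a'}=(\varphi_a\varphi_{a'})^{-1}\sum W_{st}e^{aa'\gamma_{s-t}}e^{\ii aX_s+\ii a'X_t}$. For some $\eta_0=\eta_0(d_-,d_+)>0$,
\[
\E[U^{a_1,a_2}U^{a_3,a_4}]=2a_1a_2a_3a_4\tr(W\Sigma W\Sigma)+O(nK^{1+4d-\eta_0}).
\]
\end{lemma}
\begin{proof}
By Gaussianity, the left-hand side is
\[
\sum_{s,t,u,v}W_{st}W_{uv}\,e^{-a_1a_3\gamma_{s-u}}e^{-a_1a_4\gamma_{s-v}}e^{-a_2a_3\gamma_{t-u}}e^{-a_2a_4\gamma_{t-v}} .
\]
Write each exponential as $1+E$ and expand. A product of factors $E$ that omits one of the four indices sums to zero. Two products with two factors remain. By \eqref{eq:traces}, each gives $a_1a_2a_3a_4\tr(W\Sigma W\Sigma)$ up to the stated error.

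Consider a product with three or four factors. Any three factors connect the four indices by a path. So the terms with $|s-u|\le4c_2K$ contribute $O(nK^{6d})$. If $|s-u|>4c_2K$, replacing $t$ by $s$ changes the product by $O(K|s-u|^{6d-4})$, and after this replacement the sum over $t$ vanishes. These terms therefore contribute
\[
O\Big(nK^3\sum_{k>4c_2K}k^{6d-4}\Big)=O(nK^{6d}).
\]
Finally, $6d\le1+4d-(1-2d_+)$.
\end{proof}

Write $Z_t^a=e^{\ii aX_t}+\zeta_t^a$. Given $X$, the noises are centred, independent across $t$ and $O(1/\alpha)$. Decompose $M^{a,a'}(\xi)=N_0+N_1+N_2$ according to the degree in the noise.

\begin{lemma}\label{l:M}
We have $N_0=\varphi_a\varphi_{a'}U^{a,a'}/(nK)+O(xK^{-\beta})$, and
\[
\E|N_0|^2\lesssim x^2\Big(\frac Kn+K^{-2\beta}\Big),\qquad\E|N_1|^2\lesssim\frac{x^2K^{1-2d}}{n\alpha^2},\qquad\E|N_2|^2\lesssim\frac{x^2K^{1-4d}}{n\alpha^4}.
\]
In particular, $\E|M^{a,a'}(\xi)|^2\lesssim x^2(\delta_K^2+K^{-2\beta})$.
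\end{lemma}
\begin{proof}
On the support of $W$, $\gamma_k=x|k/K|^{2d-1}+O(xK^{-\beta})$. This gives the formula for $N_0$. Its second moment is bounded by Lemma~\ref{l:wick} and \eqref{eq:traces}, since $x\asymp K^{2d-1}$.

The exponential in \eqref{eq:M} is $1+O(x)$. So the coefficient of $\zeta_s^a$ in $nKN_1$ is $\sum_tW_{st}e^{\ii a'X_t}+O(Kx)$. The sum is centred. By \eqref{eq:traces} the coefficient has second moment $O(K^{1+2d}+K^{4d})=O(K^{1+2d})$. The same holds for $\zeta_t^{a'}$, which proves the bound for $N_1$.

In $N_2$, different unordered pairs $\{s,t\}$ are uncorrelated. Hence $\E|N_2|^2\lesssim1/(nK\alpha^4)$.
\end{proof}

For $\xi'\in\Theta_K$ put $D(\xi')=|x'-x|+x|d'-d|$. Let $\epsilon_K=K^{2d_+-1}+K/n+n^{d_+-1/2}\log n$.

\begin{lemma}\label{l:incr}
There is a random variable $\Xi\ge0$ with $\E\Xi^2\lesssim\delta_K^2$ such that, for all $\xi'\in\Theta_K$,
\[
\big|M^{a,a'}(\xi')-M^{a,a'}(\xi)-aa'\varphi_a\varphi_{a'}\big(x'm(d')-xm(d)\big)\big|\lesssim D(\xi')(\epsilon_K+\Xi).
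\]
\end{lemma}
\begin{proof}
Let $\rho(u)=xu^{2d-1}$ and $\bar\rho(u)=x'u^{2d'-1}$. The increment of $M^{a,a'}$ is \eqref{eq:M} with the exponential replaced by $z(|s-t|/K)$, where $z=e^{aa'\bar\rho}-e^{aa'\rho}$. On $[c_1,c_2]$, the $C^1$-norms of $z$ and $\bar\rho-\rho$ are $O(D)$. Moreover,
\[
z(k/K)e^{-aa'\gamma_k}=aa'(\bar\rho-\rho)(k/K)+O(DK^{2d_+-1}).
\]
A Riemann sum shows that the increment has the stated mean, up to $O(D\epsilon_K)$.

Let $T_j$ be the centred version of $(nK)^{-1}\sum_{|s-t|\le j}W_{st}Z_s^aZ_t^{a'}$, and let $j_0=\lfloor c_2K\rfloor$. Summation by parts bounds the centred increment by a constant times
\[
D\cdot\Big(|T_{j_0}|+K^{-1}\sum_{j<j_0}|T_j|\Big).
\]
The noise part $T_j-\E[T_j\mid X]$ has second moment $O(\alpha^{-2}/n+\alpha^{-4}/(nK))=O(\delta_K^2)$.

The function $\E[T_j\mid X]$ has partial derivatives $O(1/n)$. As a function of a standard Gaussian vector, its squared Lipschitz constant is therefore $O(n^{-2}\sum_{s,t}|\gamma_{s-t}|)=O(n^{2d-1})$. By Gaussian concentration, its modulus exceeds $Cn^{d_+-1/2}\log n$ by an amount with second moment $O(1/n)=O(\delta_K^2)$. Let $\Xi$ collect these excesses and the noise parts.
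\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
For the window $b_1$, the function $m(d)=-(2d-1)(2d-2)\int_\R b_1(u)|u|^{2d-3}\dd u$ is smooth and bounded away from zero on $[d_-,d_+]$. For $b_2$ the corresponding function is $2^{2d-1}m(d)$. Put
\[
\Delta_1=x'm(d')-xm(d),\qquad\Delta_2=2^{2d'-1}x'm(d')-2^{2d-1}xm(d).
\]
Since $\Delta_2-2^{2d'-1}\Delta_1=xm(d)(2^{2d'-1}-2^{2d-1})$, we have $x|d'-d|\lesssim|\Delta_1|+|\Delta_2|$. The definition of $\Delta_1$ then gives $D(\xi')\lesssim|\Delta_1|+|\Delta_2|$.

Also $\varphi_1\varphi_{-1}=e^{-\gamma_0}\ge e^{-L}$. By Lemma~\ref{l:incr} and the minimizing property, $\widehat D=D(\widehat x_K,\widehat d_K)$ satisfies
\[
\widehat D\lesssim|M_1(\xi)|+|M_2(\xi)|+\widehat D(\epsilon_K+\Xi).
\]
If $K_0$ is large, the last term can be absorbed outside an event of probability $O(\delta_K^2)$. Lemma~\ref{l:M} gives
\begin{equation}\label{eq:D}
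\E\min(1,\widehat D/x)^2\lesssim\delta_K^2+K^{-2\beta},
\end{equation}
which implies the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:adapt}}
Compute a pilot $\widetilde d=\widehat d_K$ as follows. If $n\alpha^4\ge n^\epsilon$, take $K=n^{\epsilon/2}$. Otherwise every admissible $d$ exceeds $1/4$, and we take $K=n^{1-\epsilon}\ge\alpha^{-1/d}$. In both cases the risk is polynomially small. So $|\widetilde d-d|\le1/\log n$ with probability tending to one.

Let $\widehat d=\widehat d_{\widehat K}$, where $\widehat K$ is $K(\widetilde d)$ rounded to a power of two. On each side of $1/4$, the function $\log K(\cdot)$ has Lipschitz constant $O(\log n)$. The same is true of $\log\Psi_n(\cdot)$ on all of $[d_-,d_+]$. On the above event, $\widehat K$ therefore lies in a deterministic set of bounded cardinality, and Theorem~\ref{thm:upper} gives risk $O(\Psi_n(d))$ for each of its elements. Markov's inequality and a union bound finish the proof.\qed

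\subsection{Proof of Theorem~\ref{thm:rate}: upper bounds}\label{ss:upper}
Theorem~\ref{thm:upper} with $K=K(d_0)$ gives $\mathcal R_n\lesssim\Psi_n(d_0)$. By passing to subsequences, it remains to treat $d_0=1/4$ with $\Lambda\to\infty$.

We first localize the estimator, for any $d_0$. On $\mathcal P_n$ we have $|x/x_0-1|\le C/\log n$, where $x_0=c_0K^{2d_0-1}$. Project $(\widehat x_K,\widehat d_K)$ onto the rectangle given by this inequality and by $|d-d_0|\le(\log n)^{-2}$. Call the result $\check\xi=(\check x,\check d)$, and put $\check D=D(\check\xi)$. By \eqref{eq:D},
\begin{equation}\label{eq:local}
\check D/x\lesssim1/\log n,\qquad\E(\check D/x)^2\lesssim\delta_K^2+K^{-2\beta}.
\end{equation}

Now let $d_0=1/4$ and $\delta=(n\alpha^4)^{-1/2}$. Choose a window with $m(d_0)=1$ and $m'(d_0)=0$, and let $M=M^{1,-1}$. Take a geometric sequence of $N\asymp\Lambda$ scales $K$ in $[\delta^{-1/\beta},\alpha^{-4}]$, with a fixed ratio larger than $c_2/c_1$. At each of these scales, $\delta_K+K^{-\beta}\lesssim\delta$. Lemmas~\ref{l:M} and \ref{l:incr} and \eqref{eq:local} give
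\[
\log\check x+e^{v_0}M(\check\xi)/\check x=\log c+(2d-1)\log K+e^{v_0}M(\xi)/x+\text{remainder},
\]
where the remainder has $L^2$-norm $O(\delta/\log n)$.

Estimate $2d-1$ by the least squares slope of the left-hand side against $\log K$. The regression weights are $O(N^{-2})$. The terms $N_2/x$ have norm $O(\delta)$, and they are uncorrelated across scales because they use disjoint lags. The terms $(N_0+N_1)/x$ have norm $O(K^{-\beta}+\delta(K\alpha^4)^{1/4})$, and these norms sum to $O(\delta)$ over the scales. The $L^2$-error of the slope is thus at most a constant times
\[
\delta N^{-3/2}+\delta N^{-2}+\frac{\delta}{N\log n}\lesssim\delta\Lambda^{-3/2}.
\]
This is the required bound.\qed

\subsection{Proof of Theorem~\ref{thm:rate}: lower bounds}\label{ss:lower}
Here and in Section~\ref{ss:constlower} we write $d,c,v$ for $d_0,c_0,v_0$. The hypotheses are mixtures of AR(1) spectra, as in Granger's aggregation model \cite{Granger}. For $0<s\le1$, let
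\[
P_s(\omega)=\sum_ke^{-|k|s}e^{-\ii k\omega}=\frac{\sinh s}{\cosh s-\cos\omega}\asymp\frac s{s^2+\omega^2}.
\]
Put $c'=c/\Gamma(1-2d)$, and fix $s_0\in(0,1]$ with $\int_0^{s_0}c's^{-2d}\dd s\le v/2$. Let $\psi$ be one of
\[
\psi_1(u)=2\log_+(1/u),\qquad\psi_2(u)=\lambda-2\log u .
\]
Let $K\le n$, and let $1/K$ and $\delta$ be polynomially small in $n$. For $|\theta|\le\delta$, define
\[
r_\theta(s)=c's^{-2d}e^{\theta\psi(Ks)},\qquad f_\theta=\sigma_\theta^2+\int_0^{s_0}P_s\,r_\theta(s)\,\dd s .
\]
We call the family \emph{compensated} if $\sigma_\theta^2=v-\int_0^{s_0}r_\theta(s)\dd s$, so that the variance is exactly $v$. In the uncompensated family, $\sigma_\theta^2$ stays at its value for $\theta=0$. In both cases $\sigma_\theta^2\ge v/4$ for large $n$.

\smallskip
\emph{Membership in $\mathcal P_n$.} Take mean zero, and require $\delta\le K^{-\beta}$ if $\psi=\psi_1$. Let $r_\theta^*$ be the pure power on $(0,\infty)$ that equals $r_\theta$ near zero. Then $\int_0^\infty e^{-ks}r_\theta^*(s)\dd s=c_\theta k^{2d_\theta-1}$, where $d_\theta=d+\theta$ and $c_\theta=c+O(\delta\log n)$. The part $s>s_0$ of this integral is $O(e^{-ks_0/2})$.

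For $\psi_2$ we have $r_\theta=r_\theta^*$. For $\psi_1$,
\[
|r_\theta-r_\theta^*|\lesssim\delta\log_+(Ks)\,s^{-2d_\theta}\lesssim s^{\beta-2d_\theta}.
\]
This gives the first inequality of Assumption~\ref{ass:class}. The second follows from $r_\theta\lesssim s^{-2d_\theta}$. Hence $f_\theta$ belongs to $\mathcal P_n$ for large $L$ and $n$. By \eqref{eq:vT},
\begin{equation}\label{eq:reduction}
\mathcal R_n\ge\frac1{\bar I+\pi^2/\delta^2},\qquad\bar I=\sup_Q\sup_{|\theta|\le\delta}I_Q(f_\theta;\partial_\theta f_\theta).
\end{equation}

\smallskip
\emph{The non-private term.} Use $\psi_1$. For $K\le K'\le n$, put $l=\log(eK'/K)$ and $h^{K'}=\int_0^{1/K'}P_sr_\theta(s)\psi_1(Ks)\dd s$. We claim that
\begin{equation}\label{eq:lowfreq}
I_Q(f_\theta;h^{K'})\lesssim nl^2/K' .
\end{equation}
We have $f_\theta\gtrsim(|\omega|+1/K')^{-2d}$ and $\int\Phi_n|\omega|^{2d}\lesssim n^{-2d}$. Therefore $\Phi_n*(1/f_\theta)\lesssim(|\omega|+1/K')^{2d}$. On $|\omega|\le1/K'$ we use the Cauchy--Schwarz bound
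\[
\int\frac{(h^{K'})^2}{f_\theta}\le\int_0^{1/K'}r_\theta(s)\psi_1(Ks)^2\dd s\lesssim l^2(K')^{2d-1}.
\]
On $|\omega|>1/K'$ we use $|h^{K'}|\lesssim l(K')^{2d-2}\omega^{-2}$. Inserting both in \eqref{eq:whittle0} proves \eqref{eq:lowfreq}.

The uncompensated family with $K'=K=n^{1/(2\beta+1)}$ and $\delta=K^{-\beta}$ now gives $\mathcal R_n\gtrsim n^{-2\beta/(2\beta+1)}$. From now on we may assume that the second term in \eqref{eq:rate} is the larger one.

\smallskip
\emph{The case $d<1/4$.} Use the compensated family with $\psi_1$, $K=(n\alpha^4)^{1/(2\beta+1-4d)}$ and $\delta=K^{-\beta}$. For $h=\partial_\theta f_\theta$ we have $h_0=0$ and
\[
|h_k|\lesssim K^{2d-1}\quad(1\le k\le K),\qquad|h_k|\lesssim k^{2d-1}\log(ek/K)\quad(K<k\le n).
\]
By \eqref{eq:infoA}, $\bar I\lesssim n\alpha^4K^{4d-1}=K^{2\beta}$. Thus $\mathcal R_n\gtrsim K^{-2\beta}$, as required.

\smallskip
\emph{The case $d=1/4$.} We may assume $\Lambda\to\infty$. Use the same family with $\delta^{-2}=K^{2\beta}=n\alpha^4\Lambda^3$. Then $K'=\alpha^{-4}\ge K$ and $l\lesssim\Lambda$. Split $h$ into three parts.

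The first is $h^{K'}$, with information $O(n\alpha^4\Lambda^2)$ by \eqref{eq:lowfreq}. The second is the constant $-\int h^{K'}=O(\alpha^2\Lambda)$, with information $O(n\alpha^6\Lambda^2)$ by \eqref{eq:infoA}. The rest has zero mean, and its Fourier coefficients are $O(\Lambda(k\vee K)^{-1/2}e^{-k/(2K')})$. By \eqref{eq:infoA} its information is $O(n\alpha^4\Lambda^3)$. Hence $\bar I\lesssim\delta^{-2}$ and $\mathcal R_n\gtrsim\delta^2$.

\smallskip
\emph{The case $d>1/4$.} This follows from Section~\ref{ss:constlower}, where we only use Assumption~\ref{ass:alpha} and that $\alpha$ is polynomially small.\qed

\section{Proofs of Section~\ref{s:const}}

Put $\nu_0=2\pi v_0/\alpha^2$, and define $K$ by $c_0A_{d_0}K^{2d_0}=\nu_0$. Theorem~\ref{thm:const} states that $\mathcal R_n\sim K/(nJ(d_0))$. Both $1/K$ and $K/n$ are polynomially small.

\subsection{Lower bound}\label{ss:constlower}
Use the compensated family of Section~\ref{ss:lower} with $\psi_2$ and $\delta=(K/n)^{1/4}$. Let $h=\partial_\theta f_\theta$. By \eqref{eq:reduction}, it suffices to prove $\limsup K\bar I/n\le J(d)$ for a suitable $\lambda$. All bounds below are uniform in $|\theta|\le\delta$.

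Fix $\eta\in(0,1)$. For small $s_1>0$, the function
\[
(1-\eta/2)\Big(\sigma_0^2+\int_{s_1}^{s_0}P_s\,r_0(s)\,\dd s\Big)
\]
is continuous and positive, has integral larger than $(1-\eta)v$, and lies below $f_\theta$ for large $n$. Choose a strictly positive even trigonometric polynomial below it, with integral $(1-\eta)v$. By the Fej\'er--Riesz theorem, this polynomial is the spectral density $f_R$ of a process \eqref{eq:R} that does not depend on $n$. We apply Corollary~\ref{cor:whittle} with $\nu=(1-\eta)\nu_0$. For large $n$, $F\ge\max(f_\theta,\nu)$.

Substitute $\omega=y/K$ and $s=u/K$. Then $P_{u/K}(y/K)/K\to2u/(u^2+y^2)$, and
\[
c'\int_0^\infty\frac{2u^{1-2d}}{u^2+y^2}\,\dd u=cA_d|y|^{-2d}.
\]
Consequently, locally uniformly in $y\ne0$,
\[
f_\theta/\nu_0\to|y|^{-2d},\qquad h/\nu_0\to|y|^{-2d}(\lambda'-2\log|y|),
\]
where $\lambda'-\lambda$ depends only on $d$. Choose $\lambda$ so that $\lambda'$ is the minimizer in the definition of $J(d)$.

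For any small fixed $\iota>0$, we have $e^{\theta\psi_2(u)}(1+|\psi_2(u)|)\lesssim u^\iota+u^{-\iota}$. Also $|\partial_\theta\sigma_\theta^2|\lesssim\log K$. The same substitution therefore gives
\[
\frac{f_\theta+|h|}{\nu_0}\lesssim|y|^{-2d}(|y|^\iota+|y|^{-\iota})\quad(|y|\le\pi K),\qquad\frac{f_\theta}{\nu_0}\gtrsim|y|^{-2d+\iota}\quad(|y|\le1).
\]
So $h^2/(F\nu_0)$ is $O(|y|^{-2d-3\iota})$ for $|y|\le1$ and $O(|y|^{-4d+2\iota})$ for $|y|\ge1$. This majorant is integrable because $1/4<d<1/2$.

The function $\nu_0/F$ is bounded, and $K/n\to0$. Hence $\Phi_n*(\nu_0/F)$, evaluated at $y/K$, tends to $(|y|^{-2d}+1-\eta)^{-1}$ for $y\neq0$. By dominated convergence,
\[
\frac K2\int\frac{h^2}F\Big(\Phi_n*\frac1F\Big)\to\frac1{4\pi}\int_\R\frac{|y|^{-4d}(\lambda'-2\log|y|)^2}{(|y|^{-2d}+1-\eta)^2}\,\dd y\le\frac{J(d)}{(1-\eta)^2}.
\]

The same bounds give $\Delta\lesssim\nu_0/K$. Moreover, $h_0=0$, $|h_k|\lesssim\log K$ and $\alpha\asymp K^{-d}$. The last term in \eqref{eq:whittle} is therefore
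\[
O(K^{-2d}\log K+K^{d-1})=o(K^{-1/2}).
\]
Letting $\eta\to0$ proves the lower bound.\qed

\subsection{Upper bound}
All limits are uniform over $\mathcal P_n$. The hypothesis on $\alpha$ gives $K^{-2\beta}=o(K/n)$, and we have $\delta_K^2\asymp K/n$.

\smallskip
\emph{The mechanism.} Fix $\eta\in(0,1)$ and let $N\sim\mathcal N(0,v_0)$. There is a real trigonometric polynomial $g(u)=\sum_{a\in\mathcal A}g_ae^{\ii au}$ with
\[
|g|\le1,\qquad G:=\E g'(N)=\E[Ng(N)]/v_0\ge(1-\eta)\sqrt{2/(\pi v_0)}.
\]
Indeed, take a Fej\'er mean of a square wave with a long period. Holder $t$ publishes $Z_t=\RR_{(1-\eta)\alpha}(g(X_t))$. The remaining budget $\eta\alpha$ is divided equally among conditionally independent releases $Z_t^a$, $a\in\mathcal A\cup\{1\}$. This mechanism is non-interactive and $\alpha$-private.

Define
\[
M^*(\xi')=\frac1{nK}\sum_{s,t}W_{st}Z_sZ_t+\sum_{a,a'\in\mathcal A}g_ag_{a'}\big(M^{a,a'}(\xi')-M^{a,a'}(0,d_0)\big).
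\]
Since $M^{a,a'}(0,d_0)$ has no exponential factor,
\[
\E[M^*(\xi')\mid X]=\sum g_ag_{a'}\E[M^{a,a'}(\xi')\mid X].
\]
Note also that $\sum_a\ii ag_a\varphi_a=\E g'(X_1)\to G$.

\smallskip
\emph{The estimator.} Choose a window with $m(d_0)=0$ and $m'(d_0)=1$. Compute the localized pilot $\check\xi$ of Section~\ref{ss:upper} from $Z^1_{1:n}$, and set
\[
d^*=\check d+\frac{\operatorname{Re}M^*(\check\xi)}{G^2x_0}.
\]
We have $\check xm(\check d)-xm(d)=x(\check d-d)+o(\check D)$. Lemma~\ref{l:incr} and \eqref{eq:local} therefore give
\begin{equation}\label{eq:onestep}
d^*-d=\frac{\operatorname{Re}M^*(\xi)}{G^2x_0}+o\big(\sqrt{K/n}\big)\qquad\text{in }L^2 .
\end{equation}

\smallskip
\emph{The second moment.} In the correction terms of $M^*(\xi)$, the weights are $O(x)$. Their noise thus has second moment $O(x^2(\alpha^{-2}/n+\alpha^{-4}/(nK)))=o(x^2K/n)$.

What remains of $nKM^*(\xi)$ consists of three orthogonal parts, of degree $0$, $1$ and $2$ in the noise of the $Z_t$. Put $\tau=\tau_{(1-\eta)\alpha}$. Up to $o(nK^{1+4d})$, their second moments are at most
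\[
2G^4\tr(W\Sigma W\Sigma),\qquad4\tau^{-2}G^2\tr(W\Sigma W),\qquad2\tau^{-4}\|W\|^2 .
\]
The first bound follows from Lemmas~\ref{l:wick} and \ref{l:M}. For the second, the autocovariance of $g(X_t)$ is $(\E g'(X_1))^2\gamma_k$ plus a sequence of smaller order, so \eqref{eq:traces} applies. The third holds because the noise variance is at most $\tau^{-2}$.

Since $(\tau G)^{-2}\le(1+o(1))(1-\eta)^{-4}\nu_0$, the sum of the three is at most
\[
(1+o(1))(1-\eta)^{-8}\,2G^4\tr\big((W\Sigma+\nu_0W)^2\big).
\]
Away from the boundary rows, when $(t-s)/K\to y$,
\[
\frac{(W\Sigma+\nu_0W)_{st}}{c_0K^{2d_0}}\to\int_\R w(u)|y-u|^{2d_0-1}\dd u+A_{d_0}w(y),
\]
and \eqref{eq:filter} provides a majorant in all rows. Let $\widehat w$ be the Fourier transform of $w$. Plancherel's identity and \eqref{eq:onestep} yield
\begin{equation}\label{eq:variance}
\limsup\frac nK\sup_{\mathcal P_n}\E(d^*-d)^2\le\frac{4\pi\|z_w\|_{L^2(\R)}^2}{(1-\eta)^8},\qquad z_w(y)=\frac{A_{d_0}}{2\pi}\,\widehat w(y)(1+|y|^{-2d_0}).
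\end{equation}

\smallskip
\emph{The best window.} Put $e_0=(1+|y|^{2d_0})^{-1}$ and $e_1=-2e_0\log|y|$. Both lie in $L^2(\R)$. Since $m(d)=\frac{A_d}{2\pi}\int_\R\widehat w(y)|y|^{-2d}\dd y$, the conditions on the window read
\[
\langle z_w,e_0\rangle=0,\qquad\langle z_w,e_1\rangle=1 .
\]
Among all real even $z\in L^2(\R)$ satisfying them, the minimum of $4\pi\|z\|^2$ is
\[
\frac{4\pi}{\min_\lambda\|e_1+\lambda e_0\|^2}=\frac1{J(d_0)}.
\]

It remains to show that the functions $z_w$ are dense in the real even part of $L^2(\R)$. The two linear conditions can then be met exactly by a small correction. Suppose that an even $z$ is orthogonal to all $z_w$. Since $\widehat w=y^2\widehat b$, the Fourier transform of the tempered distribution $(y^2+|y|^{2-2d_0})z$ is supported at the origin. Hence
\[
z=\frac{P(y)}{y^2+|y|^{2-2d_0}}
\]
for an even polynomial $P$. Square integrability at infinity forces $P$ to be constant, and square integrability at zero forces $P=0$. Optimizing \eqref{eq:variance} over windows and letting $\eta\to0$ completes the proof.\qed

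\section{Auxiliary results}

\begin{lemma}\label{l:mart}
Let $m_1,\dots,m_N$ be real martingales with a common filtration and a finite horizon, starting at zero, with $|m_i|\le b_i$. Suppose that in each round only one predictably chosen martingale can move. Then their terminal values satisfy, for all real coefficients $u_S$,
\[
\E\Big(\sum_{S\subseteq\{1,\dots,N\}}u_S\prod_{i\in S}m_i\Big)^2\le\sum_Su_S^2\prod_{i\in S}b_i^2 .
\]
\end{lemma}
\begin{proof}
Let $P$ be the multilinear polynomial on the left. Put $\Pi(m)=\E P(Y)^2$, where the $Y_i\in\{\pm b_i\}$ are independent with means $m_i$. Jensen's inequality gives $P(m)^2\le\Pi(m)$. The function $\Pi$ is affine in each coordinate, so $\Pi(m_1,\dots,m_N)$ is a martingale. Its initial value $\Pi(0)$ is the right-hand side.
\end{proof}

We also use the following classical facts.

\emph{Gaussian variance bounds.} Let $Y\sim\mathcal N(\mu,\Sigma)$, and let $G$ be smooth with bounded derivatives. Bessel's inequality for the Hermite polynomials of degrees one and two gives
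\begin{equation}\label{eq:bessel}
\Var G(Y)\ge|\Sigma^{1/2}\E\nabla G(Y)|^2+\tfrac12\|\Sigma^{1/2}\E[\nabla^2G(Y)]\Sigma^{1/2}\|^2 .
\end{equation}
If $\Sigma$ is positive definite, the Cram\'er--Rao inequality gives, for every square-integrable and possibly randomized statistic $T$,
\begin{equation}\label{eq:CR}
\Var T\ge2\tr(H_T\Sigma H_T\Sigma).
\end{equation}

\emph{Gaussian concentration} \cite[Theorem~5.6]{BLM}. A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

\emph{The van Trees inequality} \cite{GL}. In a smooth model with Fisher information $I(\theta)$, the squared-cosine prior on $[-\delta,\delta]$ gives, for every estimator $\widehat\theta$,
\begin{equation}\label{eq:vT}
\sup_{|\theta|\le\delta}\E_\theta(\widehat\theta-\theta)^2\ge\Big(\sup_{|\theta|\le\delta}I(\theta)+\pi^2/\delta^2\Big)^{-1}.
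\end{equation}
The regularity conditions hold for our models. The transcript density is the integral of a function with values in $[e^{-n\alpha},e^{n\alpha}]$ against a smooth family of nondegenerate Gaussian densities.

\end{document}
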